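# A Sharp Limit for Data-Driven Strategic Alliances in the Blockchain Governance Game

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how small a burst probability a strategic alliance can guarantee when its size must be chosen from the measured attack. The acceptance rate of the members is known, but the laws of the attack and of the observation process are not. The defender either names an alliance size or declines. Under every law, the probability that a size is named and the network bursts must be at most $\varepsilon$.

Let $M$ be the number of nodes the attacker needs, and let the attacker's gain $J$ per observation have a fixed aperiodic law with finite mean. If $M\to\infty$ and $\varepsilon M\to s<\infty$, the largest achievable probability of naming a size converges to $\mathbb E[\min(J,es)]/\mathbb E[J]$. If $\varepsilon M\to\infty$, then with probability tending to one the defender needs no more members than the best fixed alliance for the known law at risk $(1-\gamma)\varepsilon$, for any fixed $\gamma\in(0,1)$. For finite networks, we prove an empirical overshoot inequality for all exchangeable nonnegative integer increments. It gives an explicit policy, which we complement by a lower bound valid under every law.

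## 1. INTRODUCTION

A blockchain network bursts when an attacker governs half of its nodes. In the Blockchain Governance Game (BGG) of Kim [1], the defender releases reserved nodes one observation before this happens. The Strategic Alliance for BGG (SABGG) [2] replaces the reserve by $\eta$ allied miners, each of whom accepts a request with probability $\varrho$. Both models use first excess level theory [3], and both take the law of the attack as an input. The conclusion of [2] proposes setting the parameters from measured data as a further study. This paper shows how far that extension can go when no parametric form is assumed.

The alliance has to absorb the overshoot of the attacker's count over the majority level. The increment that crosses the level is biased towards large values, and the number of earlier increments depends on the data. Hence the crossing increment is not exchangeable with the measured ones.

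Several lines of work are close to this problem. Lorden [4] bounds the overshoot in terms of the true law. Morvai and Weiss [5] estimate residual waiting times of an unknown renewal process, with asymptotic guarantees. Conformal prediction [6] and conformal risk control [7] give finite-sample guarantees for an exchangeable test point. Scharfstein and Kuchibhotla [8] allow a data-dependent sample size when predicting a fresh draw. For $m$ independent calibration points, Vovk [9] lowers the smallest conformal error level from $1/(m+1)$ to about $1/(em)$. To our knowledge, neither a distribution-free finite-sample prediction bound for the overshoot nor the limit of such bounds was known.

We give both. The constant $e$ in our limit has the same origin as in [9]. Our lower bounds use rare contamination, an idea that goes back to Bahadur and Savage [10], and one of our sizing rules is that of [7]. The new parts are the overshoot inequality, the transfer of fixed-sample guarantees to the exit time uniformly over all laws, and the resulting bounds for the alliance.

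Section 2 gives the model and the overshoot inequality. Section 3 proves the bounds for the alliance, first for every network size and then in the limit. Section 4 treats memoryless observations and the numerical example of [2]. The transfer lemma is proved in Appendix A.

## 2. STOCHASTIC MODEL FOR A MEASURED ATTACK

### 2.1 Basic Stochastic Model

The network has $N$ nodes, and a known number $C_0<N/2$ of them are corrupted at time $t_0=0$. Further corruptions form a marked Poisson process with intensity $\lambda_c>0$ and i.i.d. positive integer marks. The count is observed at times $t_n=U_1+\dots+U_n$, where the $U_i$ are positive, i.i.d. and independent of the attack.

An *environment* is a choice of $\lambda_c$, of the mark law and of the law of $U_1$. In each environment the observed increments $J_1,J_2,\dots$ are i.i.d. copies of a nonnegative integer variable $J$ with $P\{J>0\}>0$. Put

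$$M:=\lceil N/2\rceil-C_0,\qquad S_n:=J_1+\dots+J_n,\qquad \nu:=\min\{n:S_n\ge M\}.\tag{2.1}$$

The *gap* is $A_n:=M-S_n$ for $n<\nu$, and the *overshoot* is $O_n:=S_n-M$ for $n\ge\nu$. We write $A:=A_{\nu-1}$ and $O:=O_\nu$, so that $J_\nu=A+O$.

The number of accepting members is $B_\eta:=\xi_1+\dots+\xi_\eta$. The $\xi_i$ are i.i.d. Bernoulli variables with known mean $\varrho\in(0,1]$, independent of everything else. The burst probability of [2, (3.7)] and the smallest alliance with risk at most $\varepsilon\in(0,1)$ are

$$q_\eta=P\{O\ge B_\eta\},\qquad \eta^*(\varepsilon):=\min\{\eta:q_\eta\le\varepsilon\}.\tag{2.2}$$

An environment is *standard* if $\mu:=\mathbb E[J]<\infty$ and the support of $J$ has greatest common divisor one. This holds, for example, when the marks equal one and $\mathbb E[U_1]<\infty$. In a standard environment, the law of large numbers and the renewal theorem [11] give

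$$\frac{\nu}{M}\to\frac1\mu\ \text{ a.s. as }M\to\infty,\qquad u(m):=\sum_{n\ge0}P\{S_n=m\}\to\frac1\mu\ \text{ as }m\to\infty.\tag{2.3}$$

Consequently, for each $a\ge1$,

$$P\{A=a\}=u(M-a)P\{J\ge a\}\to P\{J\ge a\}/\mu.\tag{2.4}$$

We write $x\wedge y=\min(x,y)$. Logarithms are natural unless a base is shown.

### 2.2 The First Excess Level Without a Known Law

In a standard environment, $P\{O\ge r\}$ tends to $\mathbb E[(J-r)^+]/\mu$. This suggests using $\sum_{j\le\nu}(J_j-O)^+/S_\nu$ as a p-value. It is not a valid one: if every increment equals $L$ and $M=nL+1$, it equals $1/L$ with certainty. The following correction repairs it. For $m\ge\nu$ and integers $1\le b\le M$, let

$$Q_m(b):=\sum_{j\le m:\ J_j>O_m}(J_j-O_m+b-1),\qquad W_m(b):=\sum_{j\le m}(J_j\wedge b).\tag{2.5}$$

**Theorem 1 (Empirical overshoot inequality):** Let $J_1,J_2,\dots$ be any finite or infinite exchangeable sequence of nonnegative integers. For every integer $M\ge1$ and every $\varepsilon>0$,

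$$P\left\{\nu<\infty,\ \min_{1\le b\le M}\frac{Q_\nu(b)}{W_\nu(b)}\le\varepsilon\right\}\le\varepsilon.\tag{2.6}$$

No moment condition is needed, and there is no penalty for choosing $b$ after seeing the data.

*Proof.* Let $E_m$ be the event that $S_m\ge M$ and $Q_m(b)\le\varepsilon W_m(b)$ for some $b$. On $E_m$, let $b_m$ be the largest such $b$, and let $R_m:=\#\{j\le m:J_j>O_m\}$. All of these are symmetric in $J_1,\dots,J_m$. By exchangeability, neither of

$$\mathbb E\left[\mathbf 1_{E_m}\mathbf 1_{\{J_j>O_m\}}\right],\qquad \mathbb E\left[\mathbf 1_{E_m}R_m\frac{J_j\wedge b_m}{W_m(b_m)}\right]$$

depends on $j\le m$. Both sum over $j$ to $\mathbb E[\mathbf 1_{E_m}R_m]$, so they are equal. Take $j=m$ and note that $\{\nu=m\}=\{0\le S_m-M<J_m\}$. The left side of (2.6) therefore equals

$$\mathbb E\left[\sum_m\mathbf 1_{E_m}R_m\frac{J_m\wedge b_m}{W_m(b_m)}\right].\tag{2.7}$$

We show that the sum is at most $\varepsilon$ on every path.

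If $\nu<j\le m$, then $J_j\le O_m$, so $j$ is counted in neither $Q_m$ nor $R_m$. Hence, for fixed $b$ and $m\ge\nu$, $Q_m(b)$ is nonincreasing in $m$ and $W_m(b)$ is nondecreasing. It follows that $E_m\subseteq E_{m+1}$ and $b_m\le b_{m+1}$.

Let $\tau$ be the first $m$ for which $E_m$ occurs. If there is none, the sum is zero. For $m\ge\tau$ we have $W_m(b_m)\ge W_\tau(b_\tau)$. For $m>\tau$ we have $J_m=O_m-O_{m-1}$, so telescoping gives

$$\sum_{m>\tau}R_mJ_m=\sum_{j\le\tau}\ \sum_{m>\tau}J_m\mathbf 1_{\{O_m<J_j\}}\le\sum_{j\le\tau:\ J_j>O_\tau}(J_j-1-O_\tau).$$

The numerator at $m=\tau$ is at most $b_\tau R_\tau$. The sum in (2.7) is therefore at most $Q_\tau(b_\tau)/W_\tau(b_\tau)\le\varepsilon$. ∎

Equality can hold in (2.6). Arrange $r$ twos and $m-r$ ones in random order, where $1\le r<m$, and take $M=m+r-1$. With probability $r/m$ the last entry is a two, and then $Q_\nu(1)/W_\nu(1)=r/m$.

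## 3. STRATEGIC ALLIANCE FROM MEASURED DATA

### 3.1 Preliminaries

A *policy* names a size $\eta_n\in\{0,1,\dots\}\cup\{\infty\}$ at each observation $n<\nu$. It may use $M$, $\varrho$, everything observed up to $t_n$, and private random numbers. The value $\infty$ means that the defender *declines* to give a guarantee, and we set $B_\infty=\infty$.

As in [2], only the decision at $t_{\nu-1}$ is evaluated, and we write $\hat\eta:=\eta_{\nu-1}$. A policy is *$\varepsilon$-safe* if

$$P\{\hat\eta<\infty,\ O\ge B_{\hat\eta}\}\le\varepsilon\quad\text{in every environment.}\tag{3.1}$$

The option to decline is necessary, because a sufficiently fast attacker defeats any finite $\eta_0$ in the first interval. Always declining is safe but useless. The questions are how often a safe policy can name a size, and how large that size must be.

**Lemma 1:** For every $\varepsilon$-safe policy, every environment and every integer $L\ge2$,

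$$\mathbb E\big[\#\{0\le n<\nu\wedge L:\eta_n<\infty\}\big]\le eL\varepsilon.\tag{3.2}$$

*Proof.* Form a new environment by replacing each $U_i$ by a constant $H$, independently with probability $\theta=1/L$. The first replaced interval has index $n+1$ with probability $\theta(1-\theta)^n$. Given this event, the history up to $t_n$ has its original law. The increment $J_{n+1}$ is independent of that history and tends to infinity in probability as $H\to\infty$. Applying (3.1) to the new environment and letting $H\to\infty$ gives

$$\sum_{n<L}\theta(1-\theta)^nP\{n<\nu,\ \eta_n<\infty\}\le\varepsilon,$$

where $P$ refers to the original environment. Finally, $(1-1/L)^{L-1}\ge1/e$. ∎

### 3.2 Networks of Any Size

The risk that the data can support is governed by the statistic

$$K_n:=1+\sum_{i\le n}\min\left(1,\frac{J_i}{A_n}\right),\qquad K:=K_{\nu-1}.\tag{3.3}$$

A guarantee is always available when $\varepsilon K\ge3$, and it is rarely available when $\varepsilon K$ is small.

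**Theorem 2 (Finite networks):** Let $M\ge1$ and $\varepsilon\in(0,1)$.

(a) There is an explicit $\varepsilon$-safe policy such that, whenever $K\ge3/\varepsilon$,

$$\hat\eta\le\left\lceil\frac{2\max_{i<\nu}J_i+8\log(3/\varepsilon)}{\varrho}\right\rceil.\tag{3.4}$$

(b) For every $\varepsilon$-safe policy, every environment and every integer $k\ge1$ with $\varepsilon k<1$,

$$P\{\hat\eta<\infty,\ K\le k\}\le40\,\varepsilon k\,\log^2\frac{2}{\varepsilon k}.\tag{3.5}$$

*Proof of (a).* Let $r_n$ be the least integer $r\ge0$ such that, for some integer $1\le b\le M\wedge(A_n+r)$,

$$A_n+b-1+\sum_{i\le n:\ J_i>r}(J_i-r+b-1)\le\frac{2\varepsilon}{3}\Big(b+\sum_{i\le n}(J_i\wedge b)\Big).\tag{3.6}$$

Decline if there is no such $r$. Otherwise let $\eta_n$ be the least $\eta$ for which a $\mathrm{Bin}(\eta,\varrho)$ variable is below $r_n$ with probability at most $\varepsilon/3$.

Suppose that $O\ge r_{\nu-1}$, and take the corresponding $b$. Then $J_\nu=A+O\ge b$, so the bracket in (3.6) equals $W_\nu(b)$. The left side of (3.6) is at least $Q_\nu(b)$. By Theorem 1, $P\{O\ge r_{\nu-1}\}\le2\varepsilon/3$. Any other burst requires $B_{\hat\eta}<r_{\nu-1}$, which has probability at most $\varepsilon/3$. Thus the policy is safe.

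If $K_n\ge3/\varepsilon$, then (3.6) holds with $b=A_n$ and $r=\max_{i\le n}J_i$. Now (3.4) follows from the Chernoff bound $P\{B_\eta\le\varrho\eta/2\}\le e^{-\varrho\eta/8}$.

*Proof of (b).* Put $x=\varepsilon k$, $\ell=\log(2/x)$ and $D=\{\hat\eta<\infty,\ K\le k\}$. We first show that, for each integer $L\ge1$,

$$P\{D,\ L\le\nu\le2L\}\le x+4e\ell x.\tag{3.7}$$

Let $v=2\ell k/L$. If $v\ge1$, Lemma 1 bounds the left side by $2eL\varepsilon\le4e\ell x$.

If $v<1$, let $y$ be the largest integer with $P\{J\ge y\}>v$, and let $Z=\#\{1\le i<L:J_i\ge y\}$. Then

$$P\{Z<k\}\le2^{k-1}\mathbb E[2^{-Z}]\le2^k(1-v/2)^L\le(2e^{-\ell})^k\le x.$$

If $Z\ge k$, $\nu\ge L$ and $A\le y$, then $K\ge k+1$. So on the remaining part of the event in (3.7), we have $A>y$. From a gap larger than $y$, the next increment crosses the level with probability at most $v$. Lemma 1 therefore gives

$$P\{\hat\eta<\infty,\ A>y,\ \nu\le2L\}\le v\cdot2eL\varepsilon=4e\ell x,$$

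which proves (3.7).

Let $L_0$ be the least integer with $P\{\nu\le L_0\}\ge x$, and let $h=\lceil2\log_2(1/x)\rceil$. Then $P\{\nu<L_0\}<x$. Splitting the increments into blocks of length $L_0$ gives

$$P\{\nu>2^hL_0\}\le(1-x)^{2^h}\le e^{-1/x}\le x.$$

Apply (3.7) with $L=2^iL_0$ for $0\le i<h$. This yields $P(D)\le x\,[2+h(1+4e\ell)]$. Since $h\le2\ell/\log2$ and $\ell\ge\log2$, the bracket is at most $40\ell^2$. ∎

### 3.3 Large Networks

For a standard environment, define

$$\Pi(s):=\frac{\mathbb E[J\wedge es]}{\mathbb E[J]},\qquad s\ge0.\tag{3.8}$$

**Theorem 3 (Sharp limit):** Fix $\varrho$, a standard environment and $\gamma\in(0,1)$. Let $M\to\infty$, with $\varepsilon=\varepsilon_M\in(0,1)$.

(a) If $\varepsilon M\to s\in[0,\infty)$, then

$$\sup_{\varepsilon\text{-safe policies}}P\{\hat\eta<\infty\}\to\Pi(s).\tag{3.9}$$

Moreover, there are $\varepsilon$-safe policies that do not depend on the environment, never name a finite size above $N/2$, and satisfy $\liminf P\{\hat\eta<\infty\}\ge(1-\gamma)\Pi(s)$.

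(b) If $\varepsilon M\to\infty$, there are $\varepsilon$-safe policies that do not depend on the environment and satisfy

$$P\{\hat\eta\le\eta^*((1-\gamma)\varepsilon)\}\to1.\tag{3.10}$$

Safety in this theorem holds for every $M$ and in every environment, including those that are not standard. Only the performance statements are asymptotic.

Both constructions use one lemma. A *sizing rule* $g$ maps finite lists of positive integers to $\{0,1,\dots\}\cup\{\infty\}$ and does not decrease when an entry is appended. For an integer $d\ge0$, put

$$\Lambda_\eta(y):=\mathbb E\big[d\wedge(y-B_\eta)^+\big]=\sum_{a=1}^dP\{y\ge a+B_\eta\}.\tag{3.11}$$

The pair $(g,d)$ has *load at most $\kappa$* if, for all i.i.d. positive integer variables $Y_1,Y_2,\dots$,

$$k\,\mathbb E\big[\Lambda_{g(Y_1,\dots,Y_k)}(Y_{k+1})\big]\le\kappa,\qquad1\le k\le M.\tag{3.12}$$

This condition concerns samples of fixed size only.

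**Lemma 2 (Transfer to the exit time):** For each $\delta\in(0,1/8)$ there is a test, depending only on $\delta$, $M$ and the past nonzero increments, with the following properties.

(i) In each standard environment, the test is passed at $t_{\nu-1}$ with probability tending to one as $M\to\infty$.

(ii) Let $(g,d)$ have load at most $\kappa$. Consider the policy that applies $g$ to the past nonzero increments when the test is passed and $A_n\le d$, and declines otherwise. For every $M$ and every environment,

$$P\{\hat\eta<\infty,\ O\ge B_{\hat\eta}\}\le\frac{\kappa}{(1-4\delta)M}+\frac1{M^2}.\tag{3.13}$$

The proof is in Appendix A.

*Proof of Theorem 3.* Fix $0<\delta\le\gamma/8$ and put $L=\lceil(1+\delta)M/\mu\rceil$. By (2.3), $P\{\nu>L\}\to0$. Write $\bar F(a)=P\{J\ge a\}$.

*Upper bound in (a).* For a safe policy, let $w(a)$ be the expected number of $n<\nu\wedge L$ with $A_n=a$ and $\eta_n<\infty$. Then $w(a)\le u(M-a)$, and $\sum_aw(a)\le eL\varepsilon$ by Lemma 1. Let $k=\lfloor es\rfloor$. Since $\bar F$ is nonincreasing,

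$$\begin{aligned}P\{\hat\eta<\infty,\ \nu\le L\}&=\sum_aw(a)\bar F(a)\\&\le\sum_{a=1}^ku(M-a)\big[\bar F(a)-\bar F(k+1)\big]+eL\varepsilon\,\bar F(k+1).\end{aligned}\tag{3.14}$$

The right side does not depend on the policy. Letting $M\to\infty$ and then $\delta\to0$, it tends to

$$\frac1\mu\left[\sum_{a=1}^k\bar F(a)+(es-k)\bar F(k+1)\right]=\Pi(s).$$

*Construction for (a).* For $s=0$ the policy that always declines suffices, so let $s>0$. Put $z=e(1-5\delta)\varepsilon M$. At the start, draw $d\in\{\lfloor z\rfloor,\lceil z\rceil\}$ with mean $z$. Let $g=\lfloor M/2\rfloor$ if all entries are at most $\varrho M/4$, and $g=\infty$ otherwise.

With $\theta=P\{Y_1>\varrho M/4\}$, the left side of (3.12) is at most

$$d\Big[k\theta(1-\theta)^k+M\,P\{B_{\lfloor M/2\rfloor}<\varrho M/4\}\Big]\le d\,\big(e^{-1}+o(1)\big),$$

uniformly over all laws. Averaging (3.13) over $d$ bounds the burst probability by

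$$\frac{1-5\delta}{1-4\delta}\,(1+o(1))\,\varepsilon+M^{-2}.$$

This is at most $\varepsilon$ for all large $M$. For the remaining $M$ the policy always declines.

In the given environment, fewer than $M$ nonzero increments precede the exit. Also $M\,P\{J>\varrho M/4\mid J>0\}\to0$, because $\mu<\infty$. So $g$ is finite at $t_{\nu-1}$ with probability tending to one. The function $z\mapsto\mathbb E[J\wedge z]$ is linear between integers, so Lemma 2(i) and (2.4) give

$$P\{\hat\eta<\infty\}=P\{A\le d\}-o(1)\to\Pi((1-5\delta)s).$$

By concavity this limit is at least $(1-5\delta)\Pi(s)$. As $\delta$ can be arbitrarily small, (a) follows.

*Construction for (b).* Put $\beta=(1-6\delta)\varepsilon M$ and $d=\lfloor\sqrt{\varepsilon M}\rfloor$, and let

$$g(y_1,\dots,y_k):=\min\Big\{\eta:\sum_{i\le k}\Lambda_\eta(y_i)\le\beta\Big\}.\tag{3.15}$$

We bound the load by the argument of [7]. Let $g'$ be the least $\eta$ with $\sum_{i\le k+1}\Lambda_\eta(Y_i)\le\beta+d$. It is symmetric in $Y_1,\dots,Y_{k+1}$, and $g'\le g(Y_1,\dots,Y_k)$ because $\Lambda_\eta\le d$. Hence

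$$\mathbb E[\Lambda_g(Y_{k+1})]\le\mathbb E[\Lambda_{g'}(Y_{k+1})]\le\frac{\beta+d}{k+1}.$$

For large $M$ the load is thus at most $(1-5\delta)\varepsilon M$, and (3.13) shows that the policy is safe. For the remaining $M$ it always declines.

Let $\eta^\circ=\eta^*((1-8\delta)\varepsilon)$. Since $d\le\sqrt M$, (2.3) and (3.11) give

$$(1-8\delta)\varepsilon\ge\sum_{a=1}^du(M-a)P\{J\ge a+B_{\eta^\circ}\}\ge(1-o(1))\frac{\mathbb E[\Lambda_{\eta^\circ}(J)]}{\mu}.$$

For large $M$, the sum $\sum_{i\le L}\Lambda_{\eta^\circ}(J_i)$ therefore has mean at most $(1-7\delta)\varepsilon M$ and variance at most $d\varepsilon M$. By Chebyshev's inequality, it exceeds $\beta$ with probability at most $d/(\delta^2\varepsilon M)\to0$.

With probability tending to one, we also have $\nu\le L$, $A\le d$ by (2.4), and a passed test. On all these events, $\hat\eta\le\eta^\circ\le\eta^*((1-\gamma)\varepsilon)$. ∎

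## 4. SPECIAL CASE: MEMORYLESS OBSERVATION PROCESS

### 4.1 Explicit Forms

Let the marks equal one and let $U_1$ be exponential with mean $\widetilde\alpha$. Then $P\{J\ge j\}=a_c^{\,j}$, where $a_c=\lambda_c\widetilde\alpha/(1+\lambda_c\widetilde\alpha)$. The overshoot has the same geometric law and is independent of the history up to $t_{\nu-1}$. With $\omega:=1-\varrho+\varrho a_c$, we obtain

$$q_\eta=\omega^\eta,\qquad\eta^*(\varepsilon)=\left\lceil\frac{\log\varepsilon}{\log\omega}\right\rceil,\tag{4.1}$$

$$\Pi(s)=1-a_c^{\lfloor es\rfloor}\big[1-(es-\lfloor es\rfloor)(1-a_c)\big].\tag{4.2}$$

If $\varepsilon M\to\infty$ and $\gamma\le1-\omega$, the policy of Theorem 3(b) names at most $\eta^*(\varepsilon)+1$ members with probability tending to one. Conversely, safety forces $\mathbb E[\omega^{\hat\eta}]\le\varepsilon$. So every safe policy has $P\{\hat\eta\le\eta^*(\varepsilon)-2\}\le\omega<1$.

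Lemma 1 perturbs the observation law. The limit (3.9) remains the same when the exponential observation law is known and safety is required only over intensities and mark laws.

To see this, add to the attack an independent Poisson stream with rate $1/T$ and marks $H$. Given the original history up to $t_n$, its first point falls in $(t_n,t_{n+1}]$ with probability $e^{-t_n/T}\widetilde\alpha/(T+\widetilde\alpha)$. Letting $H\to\infty$ as in Lemma 1 gives

$$\mathbb E\big[\#\{0\le n<\nu:t_n\le T,\ \eta_n<\infty\}\big]\le e\varepsilon\,(1+T/\widetilde\alpha).\tag{4.3}$$

For $T=(1+\delta)M\widetilde\alpha/\mu$ we have $P\{t_{\nu-1}>T\}\to0$, so (4.3) can replace Lemma 1 in (3.14). The constructions remain safe under the weaker requirement.

### 4.2 Numerical Practice

The example of [2] has $N=60{,}000$, $C_0=150$ and $\varrho=0.7$. We read its 50 corrupted blocks per observation as $\lambda_c\widetilde\alpha=50$. Then $M=29{,}850$ and $a_c=50/51$. For the alliance of 7,000 members chosen there, the exact formula (4.1) gives a burst probability below $10^{-42}$.

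Measured data support far less. Take $T=620\widetilde\alpha$ in (4.3). The event $t_{\nu-1}>T$ requires a Poisson variable with mean 31,000 to fall below 29,850. This has probability at most $\exp(-1150^2/62000)<10^{-9}$. Hence every $\varepsilon$-safe policy satisfies

$$P\{\hat\eta<\infty\}\le1689\,\varepsilon+10^{-9}.\tag{4.4}$$

| Risk $\varepsilon$ | Members $\eta^*(\varepsilon)$, law known | Limit formula $\Pi(\varepsilon M)$ | Upper bound (4.4) |
|---|---|---|---|
| $10^{-2}$ | 334 | 1.00 | – |
| $10^{-3}$ | 500 | 0.80 | – |
| $10^{-4}$ | 667 | 0.148 | 0.169 |
| $10^{-5}$ | 834 | 0.0159 | 0.0169 |
| $10^{-6}$ | 1,000 | 0.00159 | 0.00169 |

**Table 1.** Alliance sizes for a known law, and the probability of naming a size for an unknown law. The third column evaluates an asymptotic formula. The fourth is proved for this network size.

With a known law, 1,000 members bring the risk down to one in a million. A policy that is safe at this level must decline in more than 99.8 percent of runs, however many miners are available.

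## 5. CONCLUSION

For aperiodic increments with finite mean, the SABGG can be run from measured data with asymptotically no loss when the target risk is much larger than $1/M$. When the target is much smaller than $1/M$, every safe policy almost always declines. Between these ranges, the best success probability converges to $\mathbb E[\min(J,es)]/\mathbb E[J]$, where $s=\lim\varepsilon M$. Smaller risks require prior assumptions on the tail of the attack, and a larger alliance cannot replace those assumptions.

The acceptance rate was taken as known. As in [2], the cost of requests before $t_{\nu-1}$ was not counted. The policies of Theorem 3 use a test whose constants were not computed, while the policy of Theorem 2 is explicit for every network size.

## APPENDIX A. PROOF OF LEMMA 2

Deleting zero increments changes none of $A$, $O$ and $\hat\eta$ for the policies in the lemma. We may therefore assume that the $J_i$ are i.i.d. with an arbitrary law $F$ on the positive integers. Then $n\le S_n$, and $u(m)\le1$ is the probability that the walk visits $m$. Set $u(m)=0$ for $m<0$.

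**The test.** For an integer $b\ge1$, call a list $(J_1,\dots,J_n)$ with $S_n<M$ *$b$-regular* if both of the following hold:

- the values that occur at least $M/b$ times form a nonempty set with greatest common divisor one;
- $\sum_{i\le n}(J_i\wedge b)\ge(1-\delta)M$.

A $b$-regular list is also $(b+1)$-regular. In a standard environment, the law of large numbers gives a fixed $b$ such that the list at $t_{\nu-1}$ is $b$-regular with probability tending to one.

We prove (3.13) for the test of $b$-regularity whenever $M\ge M_0(b,\delta)$, where $M_0$ does not depend on $F$, $g$, $d$ or $\kappa$. The lemma then follows by using the largest $b\le M$ with $M\ge M_0(b,\delta)$, and failing the test if there is none. This $b$ tends to infinity with $M$, which gives (i).

From now on, fix $b$ and put $\mu_b=\mathbb E[J\wedge b]\in[1,b]$. All $o(1)$ terms depend only on $M$, $b$ and $\delta$.

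**Step 1: Laws that can pass the test.** Let $\Delta=M^{-1/3}$. Let $\mathcal E$ be the event that, for every integer $n\in[M/b,M]$, the empirical distribution function of $J_1,\dots,J_n$ is uniformly within $\Delta$ of that of $F$. By the Dvoretzky–Kiefer–Wolfowitz–Massart inequality [12], each $n$ fails with probability at most $2e^{-2n\Delta^2}$. So for large $M$,

$$P(\mathcal E^c)\le2M\exp(-2M^{1/3}/b)\le M^{-2}.$$

If no regular list can occur on $\mathcal E$, then (3.13) follows. Otherwise take one such list. Its length lies in $[M/b,M]$, and its mean and its frequent values are at most $b$. Comparing it with $F$ gives, for large $M$, a set $G\subseteq\{1,\dots,b\}$ with greatest common divisor one such that

$$P\{J=x\}\ge\frac1{2b}\quad(x\in G),\qquad P\{J>y\}\le\frac by+\Delta\quad(y>0).\tag{A.1}$$

**Step 2: A uniform renewal bound.** We show that (A.1) implies

$$u^*:=\sup_{m\ge\delta M/b}u(m)\le\frac{1+o(1)}{\mu_b}.\tag{A.2}$$

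Consider the walk that stays put with probability $1/2$ and otherwise takes a step with law $F$. It also visits $m$ with probability $u(m)$. Let $X$ be its position after $h=\lfloor M^{1/4}\rfloor$ steps.

By (A.1), its step law is a mixture that gives weight $1/(4b)$ to the uniform law on $G\cup\{0\}$. That uniform law has span one. By the local limit theorem [13], the total variation distance between its $j$-fold convolution and the unit shift of that convolution tends to zero as $j\to\infty$.

The number of steps drawn from this component is $\mathrm{Bin}(h,1/(4b))$, and there are only finitely many possible sets $G$. Conditioning on this number and on the other steps shows that the laws of $X$ and $X+1$ are within $o(1)$ in total variation. Also, by (A.1),

$$P\{X>M^{3/4}\}\le h\,P\{J>\sqrt M\}=o(1).$$

For $m>M^{3/4}$, the Markov property and $0\le u\le1$ now give $u(m)=\mathbb E[u(m-X)]+o(1)$. Hence $|u(m)-u(m-1)|=o(1)$ uniformly over $m>M^{3/4}+1$.

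Finally, split according to the last visited level that is at most $m$. For $m\ge\delta M/b$ and large $M$,

$$1\ge\sum_{a=0}^{b-1}u(m-a)P\{J>a\}=u(m)\mu_b+o(1).$$

This proves (A.2).

**Step 3: Reduction to a fixed sample.** On $\mathcal E$, a regular list of length $n$ satisfies $n(\mu_b+b\Delta)\ge(1-\delta)M$. Since $n<M$, this gives $n\mu_b\ge(1-2\delta)M$ for large $M$. Put

$$k=\left\lfloor\frac{(1-3\delta)M}{\mu_b}\right\rfloor,\qquad\Gamma=g(J_1,\dots,J_k).$$

The index $k$ is not random, and $1\le k\le M$ for large $M$. Every regular list on $\mathcal E$ has $S_n-S_k\ge n-k\ge\delta M/b$. The policy names at least $\Gamma$ members on such a list, because $g$ is monotone.

Thus a burst on $\mathcal E$ requires some $a\in\{1,\dots,d\}$ with three properties:

- $M-a-S_k\ge\delta M/b$;
- the walk visits $M-a$ after step $k$;
- its next increment is at least $a+B_\Gamma$.

Condition on $J_1,\dots,J_k$ and on the acceptances. Given the first property, the visit has probability at most $u^*$. By the strong Markov property, the next increment is a fresh draw from $F$. Summing over $a$ and using (3.11) and (3.12), we obtain

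$$P\{\mathcal E,\ \hat\eta<\infty,\ O\ge B_{\hat\eta}\}\le u^*\,\mathbb E[\Lambda_\Gamma(J_{k+1})]\le\frac{(1+o(1))\,\kappa}{k\mu_b}.$$

Since $k\mu_b\ge(1-3\delta)M-b$, the right side is at most $\kappa/((1-4\delta)M)$ for large $M$. Adding $P(\mathcal E^c)$ gives (3.13). ∎
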